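\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Log}{Log}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{A short proof of the risk bound for inference from possibly unstable M/G/1 workload observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jacobovic and Kobzantsev (2026) proposed an estimator of the service-time distribution of an M/G/1 queue whose workload is recorded at times $0,1,\ldots,n$. They bounded its pointwise $L^1$-risk by $\mathcal O(\log n/\sqrt n)$, whether or not the queue is stable. Their argument uses a coupling, a conditionally i.i.d.\ subsample, a second-order delta method, and a decompounding theorem of Den Boer and Mandjes.

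We give a short proof that uses none of these. The error of the screened empirical Laplace transform, multiplied by the sample size, is a martingale evaluated at a random time. One maximal inequality therefore controls it, however the sample size is chosen.

The proof needs no moment condition and no smoothness away from the estimation point. It also shows that the sample need not be split.
\end{abstract}

\noindent Nonparametric estimation, Screening, Decompounding, Martingale, M/G/1 queue.

\section{Introduction}

Periodic measurements of the workload of a queue show neither the individual jobs nor the idle periods. Hansen and Pitts \cite{HP} studied how to recover the service-time distribution $B(\cdot)$ of an M/G/1 queue from such measurements. Recently, Jacobovic and Kobzantsev \cite[Theorem~2]{JK} gave an estimator $B_n(w)$ with
\[
\E|B_n(w)-B(w)|=\mathcal O\!\left(\frac{\log n}{\sqrt n}\right),\qquad n\to\infty,
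\]
for a queue that may be unstable and has an unknown arrival rate. The estimator keeps only sampling intervals in which the server cannot become idle. The first half of the data sets a sample size, and that many intervals from the second half enter a Laplace inversion formula.

This paper gives a simpler proof of their theorem. The proof in \cite{JK} couples the queue to a restarted queue, shows that the retained increments are conditionally i.i.d., and applies the risk bound of Den Boer and Mandjes \cite[Theorem~3]{DM} conditionally. It then averages that bound over the random sample size by Rosenthal's inequality and a Taylor expansion.

We never condition on the sample size. The decision to keep an interval is made at its left endpoint, so centered sums over the retained intervals are martingales. A bound on the maximum of a martingale holds at every random time, and it is enough to know that the sample size is of order $n$. We also estimate the inversion integral directly, so no decompounding result is quoted. The outside inputs are three textbook inequalities, stated in Section~\ref{sec:outline}.

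\medskip
\noindent\textbf{Related literature.}
The closest works are \cite{JK} and \cite{DM}. The screening rule and the estimator $B_n$ are due to \cite{JK}, as are the two comparisons in \eqref{eq:K} below. The inversion formula is due to \cite{DM}, and we follow that paper in dividing its error into a truncation term, a linearized term and an exceptional event. The linearization of the distinguished logarithm appears earlier in Van Es, Gugushvili and Spreij \cite{EGS}. Buchmann and Gr\"ubel \cite{BG} treat decompounding without transforms. For workloads sampled at Poisson times, see Ravner, Boxma and Mandjes \cite{RBM} and Ravner \cite{R}.

The other devices are classical. Handling a random sample size through the maximum of partial sums goes back at least to Anscombe \cite{An}. Perron's formula is borrowed from analytic number theory. So is Backlund's method of bounding an argument by counting the zeros of a real part \cite[Section~9.4]{T}.

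\medskip
\noindent\textbf{Organization of the paper.}
Sections~\ref{sec:problem} and~\ref{sec:construction} recall the model and the estimator. The theorem is stated in Section~\ref{sec:result} and proved in Section~\ref{sec:proof}. Section~\ref{sec:discussion} compares the proof with the earlier one.

\medskip
\noindent\textbf{Notation.}
The letter $C$ denotes positive constants that may change from line to line. They depend only on the fixed quantities $\lambda,B,w,c$ introduced below. A sequence is \emph{exponentially small} if it is $\mathcal O(e^{-\kappa n})$ for some $\kappa>0$. We write $\widehat B(z)\equiv\int_0^\infty e^{-zt}\,{\rm d}B(t)$. At $z=\infty$ we read $e^{-zt}$ as $\one_{\{t=0\}}$, so the value of a Laplace--Stieltjes transform (LST) at $\infty$ is the mass at zero.

\section{Problem description}\label{sec:problem}

The input $J$ is a compound Poisson process with $J_0=0$, rate $\lambda>0$ and jump distribution function $B$, where $B(0)=0$. The workload started from $x\ge0$ is
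\[
W_t\equiv Z_t-\min\Big\{0,\inf_{0\le s\le t}Z_s\Big\},\qquad Z_t\equiv x+J_t-t .
\]
Both $\lambda$ and $B$ are unknown. For a fixed $w>0$, the value $B(w)$ is to be estimated from $W_0,W_1,\ldots,W_n$.

The increments $\xi_k\equiv J_{k+1}-J_k$, $k\geq0$, are i.i.d., and $\xi_k$ is independent of $(J_s)_{s\le k}$. The process $W-Z$ is nondecreasing, and it is constant while $W$ is positive. Since $W_t\ge W_k-1$ on $[k,k+1]$, it follows that
\begin{equation}\label{eq:step}
W_{k+1}\ge W_k+\xi_k-1,\qquad\text{with equality if }W_k>1 .
\end{equation}

\section{Estimator construction}\label{sec:construction}

\subsection{Decompounding by LST inversion}

The LST of $\xi_k$ satisfies
\begin{equation}\label{eq:phi}
\varphi(z)=\exp\{\lambda(\widehat B(z)-1)\}\quad(\Re z>0),\qquad \varphi(\infty)=e^{-\lambda}.
\end{equation}
The estimator solves the empirical version of \eqref{eq:phi} for $\widehat B$ and inverts the result. Fix any $c>0$ and define the truncated Bromwich integral
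\[
\mathcal I_T h\equiv\frac1{2\pi}\int_{-T}^{T}\frac{e^{(c+iy)w}}{c+iy}\,h(c+iy)\,{\rm d}y .
\]
Let $f(z)=k^{-1}\sum_{j=1}^k e^{-zx_j}$ be the empirical LST of a sample $x_1,\ldots,x_k\ge0$. Call the sample \emph{admissible} if $0<f(\infty)<1$ and $f$ has no zero on the segment $\{c+iy:|y|\le\sqrt k\}$. In that case let $\Log f$ be the distinguished logarithm, that is, the continuous logarithm on this segment that is real at $c$. Put
\begin{equation}\label{eq:F}
\lambda_f\equiv-\log f(\infty),\qquad
\Psi(f)\equiv1+\frac{\Log f}{\lambda_f},\qquad
F(x_1,\ldots,x_k)\equiv\mathcal I_{\sqrt k}\Psi(f).
\end{equation}
For an empty or inadmissible sample, put $F\equiv0$.

\begin{remark}\label{rem:reading}
In \cite{JK} this step is described as the estimator of \cite{DM}, and as requiring no knowledge of $\lambda$. The formula printed there, however, contains the true $\lambda$ and the principal logarithm. Definition \eqref{eq:F} is the data-driven form, with the logarithm used in \cite{DM}. Remark~\ref{rem:variants} covers the printed variants: the true $\lambda$ is harmless, whereas the principal logarithm can make the estimator inconsistent.
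\end{remark}

\subsection{Screening}

Let $m_n\equiv\lfloor(n-1)/2\rfloor$, $I_k\equiv\one_{\{W_k>1\}}$ and $X_k\equiv W_{k+1}-W_k+1$. By \eqref{eq:step}, $X_k=\xi_k$ whenever $I_k=1$. Define
\[
K_n\equiv\sum_{k=0}^{m_n}I_k\one_{\{X_k>2\}},\qquad L_n\equiv\sum_{k=m_n+1}^{n}I_k ,
\]
and let $\tau_1<\tau_2<\cdots$ be the indices $k>m_n$ with $I_k=1$. The estimator of \cite{JK} is
\[
B_n(w)\equiv
\begin{cases}
F(X_{\tau_1},\ldots,X_{\tau_{K_n}})&\text{if }4\le K_n<L_n,\\
0&\text{otherwise.}
\end{cases}
\]
Note that $K_n\le n$, and that $\tau_{K_n}\le n-1$ when $1\le K_n<L_n$. We shall also treat the one-stage estimator
\[
\widetilde B_n(w)\equiv F\big(X_k:\ I_k=1,\ 0\le k\le n-1\big).
\]

\section{Main result}\label{sec:result}

\begin{theorem}\label{thm:main}
Suppose that $B(0)=0$ and that $B$ is differentiable at $w>0$. Then, for all $\lambda>0$, $x\ge0$ and $c>0$,
\[
\E|B_n(w)-B(w)|=\mathcal O\!\left(\frac{\log n}{\sqrt n}\right),\qquad n\to\infty .
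\]
The same bound holds for $\widetilde B_n(w)$.
\end{theorem}

\begin{remark}
The first assertion contains \cite[Theorem~2]{JK}, which assumes in addition that $B$ is continuously differentiable on $[0,\infty)$, is twice differentiable at $w$, and has a finite second moment. The second assertion answers the question in \cite[Section~6]{JK} of whether a one-stage estimator can reach this rate.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Outline of the proof}\label{sec:outline}

Outside an event of exponentially small probability, the sample size is of order $n$ (Lemma~\ref{lem:size}) and the empirical LST is close to $\varphi$ (Lemma~\ref{lem:mart}), so the logarithm can be linearized. Lemma~\ref{lem:bias} bounds the truncation error, and Lemma~\ref{lem:crude} shows that the exceptional event contributes negligibly. We use the following standard inequalities.

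\medskip
\noindent\emph{Azuma--Hoeffding} \cite{Az,H}. If a real martingale $M$ starts at zero and has at most $n$ increments, each of modulus at most $2$, then
\begin{equation}\label{eq:azuma}
\PP\Big\{\max_t|M_t|\ge s\Big\}\le2e^{-s^2/(8n)},\qquad s>0 .
\end{equation}
\emph{Perron} \cite[Chapter~17]{D}. For $c,T>0$ and real $u\ne0$,
\begin{equation}\label{eq:perron}
\left|\frac1{2\pi}\int_{-T}^{T}\frac{e^{(c+iy)u}}{c+iy}\,{\rm d}y-\one_{\{u>0\}}\right|
\le e^{cu}\min\Big\{1,\frac1{T|u|}\Big\}.
\end{equation}
\emph{Jensen} \cite[Chapter~II]{G}. If $h$ is analytic in the unit disc, $|h|\le1$, $h(0)\neq0$, and $h$ vanishes at the distinct points $\zeta_1,\ldots,\zeta_\nu$ of the disc, then
\begin{equation}\label{eq:jensen}
\log|h(0)|\le\frac1{2\pi}\int_0^{2\pi}\log|h(e^{i\theta})|\,{\rm d}\theta
\qquad\text{and}\qquad
|h(0)|\le|\zeta_1\cdots\zeta_\nu| .
\end{equation}

\subsection{The sample size}

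\begin{lemma}\label{lem:size}
There is $a>0$ such that the complement of $A_n\equiv\{an\le K_n<L_n\}$ has exponentially small probability.
\end{lemma}

\begin{proof}
For $k\ge2$, \eqref{eq:step} gives $W_k\ge\xi_{k-1}-1$ and $W_k\ge\xi_{k-2}-2$. Hence
\begin{gather}
\one_{\{\xi_{k-1}>2,\ \xi_k>2\}}\le I_k\one_{\{X_k>2\}}\le\one_{\{\xi_k>2\}},\label{eq:K}\\
I_k\ge\one_{\{\xi_{k-1}>2\text{ or }\xi_{k-2}>3\}}.\label{eq:L}
\end{gather}
The three bounding indicators have means $p^2$, $p$ and $q$, where $p\equiv\PP\{\xi_0>2\}$ and $q\equiv p+(1-p)\PP\{\xi_0>3\}$. Since $\xi_0$ is unbounded and has an atom at zero, $0<p<q$.

In each bounding sequence the even-indexed terms are i.i.d., and so are the odd-indexed terms. Apply \eqref{eq:azuma} to the centered sum of each group. Both $K_n$ and $L_n$ have $n/2+\mathcal O(1)$ summands, so for any fixed $\delta>0$,
\[
(p^2-\delta)\frac n2\le K_n\le(p+\delta)\frac n2,\qquad L_n\ge(q-\delta)\frac n2,
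\]
except with exponentially small probability. Take $\delta=\min\{p^2,q-p\}/3$ and $a=p^2/3$.
\end{proof}

\subsection{An embedded martingale}

On $A_n$, let $\varphi_n$ be the empirical LST of $X_{\tau_1},\ldots,X_{\tau_{K_n}}$ and put $\Delta_n\equiv\varphi_n-\varphi$. Off $A_n$, put $\Delta_n\equiv0$. Let $\Gamma_n\equiv\{c+iy:|y|\le\sqrt n\}\cup\{\infty\}$.

\begin{lemma}\label{lem:mart}
For all $z\in\Gamma_n$ we have $\E|\Delta_n(z)|\le C/\sqrt n$. For each $\varepsilon>0$, the probability $\PP\{\sup_{\Gamma_n}|\Delta_n|>\varepsilon\}$ is exponentially small.
\end{lemma}

\begin{proof}
Fix $z\in\Gamma_n$. Since $I_k$ is determined by $(J_s)_{s\le k}$, the sums
\begin{equation}\label{eq:M}
M_t\equiv\sum_{k=m_n+1}^{t}I_k\big(e^{-z\xi_k}-\varphi(z)\big),\qquad m_n\le t\le n-1,
\end{equation}
form a martingale with increments of modulus at most $2$. On $A_n$ we have $K_n\Delta_n(z)=M_{\tau_{K_n}}$, so $|\Delta_n(z)|\le\max_t|M_t|/(an)$. Applying \eqref{eq:azuma} to the real and imaginary parts gives
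\begin{equation}\label{eq:tail}
\PP\{|\Delta_n(z)|\ge u\}\le4e^{-a^2nu^2/16},\qquad u>0 .
\end{equation}
Integration over $u$ proves the first claim.

Since $te^{-ct}\le1/c$ for $t\ge0$, the function $y\mapsto\Delta_n(c+iy)$ is Lipschitz with constant $2/c$. The second claim follows from \eqref{eq:tail} with $u=\varepsilon/2$, by a union bound over the point $\infty$ and a grid of $\mathcal O(\sqrt n)$ points with spacing $c\varepsilon/4$.
\end{proof}

\subsection{Two deterministic bounds}

\begin{lemma}\label{lem:bias}
For $T\ge2$ we have $|\mathcal I_T\widehat B-B(w)|\le C(\log T)/T$.
\end{lemma}

\begin{proof}
Let $Y$ have distribution function $B$. Differentiability at $w$ gives $\PP\{|Y-w|\le r\}\le Cr$ for all $r>0$. In particular, $Y\neq w$ almost surely. Put $u=w-Y$ in \eqref{eq:perron} and take expectations:
\begin{align*}
e^{-cw}|\mathcal I_T\widehat B-B(w)|
&\le\E\min\Big\{1,\frac1{T|Y-w|}\Big\}\\
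&=\int_0^1\PP\Big\{|Y-w|<\frac1{Tt}\Big\}\,{\rm d}t
\le\frac1T+\int_{1/T}^1\frac{C}{Tt}\,{\rm d}t .\qedhere
\end{align*}
\end{proof}

The next lemma is needed only because the estimator is not clipped to $[0,1]$.

\begin{lemma}\label{lem:crude}
For all $x_1,\ldots,x_k\ge0$ we have $|F(x_1,\ldots,x_k)|\le e^{C\sqrt k}$.
\end{lemma}

\begin{proof}
We may assume that the sample is admissible. Then $1/k\le f(\infty)\le1-1/k$, so $\lambda_f\ge1/k$ and $f\ge1/k$ on $(0,\infty)$. With $T\equiv\sqrt k$, it therefore suffices to show that $\int_{-T}^T|\Log f(c+iy)|\,{\rm d}y\le e^{CT}$.

\emph{Real part.} We have $|f|\le1$ on the half-plane $\Re z>c$, which $z\mapsto(z-c-1)/(z-c+1)$ maps onto the unit disc. The first inequality in \eqref{eq:jensen} becomes
\[
\frac1\pi\int_{-\infty}^{\infty}\frac{-\log|f(c+iy)|}{1+y^2}\,{\rm d}y\le-\log f(c+1)\le\log k .
\]
The integrand is nonnegative, so $\int_{-T}^T|\Re\Log f(c+iy)|\,{\rm d}y\le\pi(1+k)\log k$.

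\emph{Imaginary part.} The function $g(y)\equiv k^{-1}\sum_je^{-cx_j}\cos(yx_j)$ equals $\Re f(c+iy)$ for real $y$. It satisfies $|g|\le1$ on the strip $|\Im y|<c$, which $y\mapsto\tanh(\pi y/(4c))$ maps onto the unit disc. If $g$ has $\nu$ distinct zeros in $[-T,T]$, the second inequality in \eqref{eq:jensen} gives
\[
\frac1k\le g(0)\le\Big(\tanh\frac{\pi T}{4c}\Big)^{\nu}\le\big(1-e^{-\pi T/(2c)}\big)^{\nu},
\]
so $\nu\le e^{\pi T/(2c)}\log k$. The argument $\Im\Log f(c+iy)$ vanishes at $y=0$ and changes by at most $\pi$ on any interval where $g\ne0$. Its modulus on $[-T,T]$ is thus at most $\pi(1+e^{\pi T/(2c)}\log k)$.
\end{proof}

\subsection{Risk bound}

Let $n\ge4/a$, put $\varepsilon\equiv e^{-2\lambda}\min\{1/2,\lambda/4\}$, and define
\[
G_n\equiv A_n\cap\Big\{\sup_{\Gamma_n}|\Delta_n|\le\varepsilon\Big\}.
\]
By Lemmas~\ref{lem:size} and~\ref{lem:mart}, $\PP(G_n^c)$ is exponentially small. By Lemma~\ref{lem:crude}, so is
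\begin{equation}\label{eq:bad}
\E\one_{G_n^c}|B_n(w)-B(w)|\le\big(1+e^{C\sqrt n}\big)\PP(G_n^c).
\end{equation}

Now work on $G_n$. By \eqref{eq:phi}, $|\varphi|\ge e^{-2\lambda}$, so $|\Delta_n/\varphi|\le1/2$ on $\Gamma_n$. The principal logarithm $\ell\equiv\log(1+\Delta_n/\varphi)$ is therefore defined there, and $|\ell|\le2e^{2\lambda}|\Delta_n|\le\lambda/2$. Since $\varphi_n=\varphi e^{\ell}$, the sample is admissible, with
\[
\lambda_{\varphi_n}=\lambda-\ell(\infty)\ge\lambda/2,\qquad
\Log\varphi_n=\lambda(\widehat B-1)+\ell .
\]
The last identity holds because its right side is a continuous logarithm of $\varphi_n$ that is real at $c$. Hence, for $z=c+iy$ with $|y|\le\sqrt{K_n}$,
\[
\big|\Psi(\varphi_n)(z)-\widehat B(z)\big|
=\frac{\big|\ell(z)-(1-\widehat B(z))\,\ell(\infty)\big|}{\lambda_{\varphi_n}}
\le C\big(|\Delta_n(z)|+|\Delta_n(\infty)|\big).
\]
On $G_n$ we also have $B_n(w)=\mathcal I_{\sqrt{K_n}}\Psi(\varphi_n)$ and $an\le K_n\le n$. Consequently,
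\begin{align*}
\E\one_{G_n}|B_n(w)-B(w)|
\le{}&\sup_{\sqrt{an}\le T\le\sqrt n}|\mathcal I_T\widehat B-B(w)|\\
&+C\int_{-\sqrt n}^{\sqrt n}\frac{\E|\Delta_n(c+iy)|+\E|\Delta_n(\infty)|}{|c+iy|}\,{\rm d}y .
\end{align*}
Both terms are $\mathcal O(\log n/\sqrt n)$, the first by Lemma~\ref{lem:bias} and the second by Lemma~\ref{lem:mart}. Together with \eqref{eq:bad}, this proves the bound for $B_n(w)$.

The sample used by $\widetilde B_n(w)$ has size $N_n\equiv\sum_{k=0}^{n-1}I_k$, and $K_n\le N_n\le n$. Thus $N_n\ge an$ on $A_n$. Let $\varphi_n$ be the empirical LST of this sample, and start the sum \eqref{eq:M} at $k=0$. Then $N_n\Delta_n(z)=M_{n-1}$ on $A_n$, so Lemma~\ref{lem:mart} and the present subsection apply with $N_n$ in place of $K_n$. This proves Theorem~\ref{thm:main}. \hfill$\blacksquare$

\section{Discussion}\label{sec:discussion}

For a comparison with \cite{JK} on equal terms, suppose that one quotes, as that paper does, the bound $r_k\le C\log(k+1)/\sqrt k$ for the risk $r_k$ of $F$ on $k$ i.i.d.\ observations. By Doob's optional skipping theorem (see \cite{SYY}), the $X_{\tau_i}$ are i.i.d.\ and independent of $K_n$. The risk of $B_n(w)$ is then at most $C\,\PP(A_n^c)+\sup_{k\ge an}r_k$ for large $n$, and Lemma~\ref{lem:size} finishes the argument. The rest of Section~\ref{sec:proof} takes the place of the quoted bound. It also makes the independence, and hence the splitting of the sample, unnecessary.

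The proof settles two further points. First, \cite{JK} obtains $K_n<L_n$ from the strict inequality $\PP\{W_1>1\}>\PP\{J_1>2\}$ for a queue started empty. If $B(2)=0$, which the hypotheses allow, both sides equal $1-e^{-\lambda}$. Looking back two intervals, as in \eqref{eq:L}, gives a strict inequality for every $B$. Second, \cite{DM} bounds the error on the exceptional event by $1$ (display (13) of the arXiv version), which presumes an estimate in $[0,1]$. Lemma~\ref{lem:crude} supplies the bound needed for the unclipped estimator of \cite{JK}.

We close with the variants mentioned in Remark~\ref{rem:reading}.

\begin{remark}\label{rem:variants}
If the true $\lambda$ replaces $\lambda_f$ in \eqref{eq:F}, the term $\ell(\infty)$ drops out and the proof is otherwise the same.

Suppose next that the principal logarithm replaces $\Log$. If $\lambda\sup_y|\Im\widehat B(c+iy)|<\pi$, the two logarithms agree on $G_n$ once $\varepsilon$ is small enough. The imaginary part in Lemma~\ref{lem:crude} is now at most $\pi$ in modulus, so Theorem~\ref{thm:main} still holds.

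Without such a condition, the principal logarithm can fail. Take $B(t)=1-e^{-t}$, $c=1$ and $\lambda=5\pi$, so that $\lambda\Im\widehat B(1+iy)=-5\pi y/(4+y^2)$. The principal logarithm of $\varphi$ minus the distinguished one equals $2\pi i\operatorname{sgn}(y)\one_{\{1<|y|<4\}}$ for $|y|\ne1,4$. By Lemmas~\ref{lem:size} and~\ref{lem:mart}, with probability tending to one, the same holds for $\varphi_n$ outside any fixed neighborhood of $\{\pm1,\pm4\}$, and the difference has modulus at most $2\pi$ inside it. The estimator therefore converges in probability to
\[
B(w)-\frac2\lambda\,\Im\int_1^4\frac{e^{(1+iy)w}}{1+iy}\,{\rm d}y .
\]
As $w\downarrow0$, the difference between this limit and $B(w)$ tends to $\lambda^{-1}\log(17/2)>0$. So this variant is inconsistent for all small $w$.
\end{remark}

\end{document}
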